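\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{The Exact Capacity Needed to Avoid Both Catastrophic Forgetting and Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been argued that optimisation methods must suffer from catastrophic forgetting and overfitting, and that world-modelling methods may escape both. This paper determines exactly when any method can escape both, for binary classification from independent examples with atomless inputs. Suppose that after $n$ examples the model has VC dimension at most $V_n$, with $V_n\to\infty$, and has changed its answers on earlier training inputs at most $F_n$ times. Convergence to the optimal error on every task is possible if and only if $\sum_n(V_n+F_n)/n^2=\infty$. If the input distribution is known, or if only the loss of a correct answer counts as forgetting, the criterion holds with $V_n\ln(en/V_n)$ in place of $V_n$. The lower bounds allow unlimited rehearsal and computation. Finally, with capacity $\delta n$ and a known input distribution, never changing an answer multiplies the number of examples needed to learn a majority label by $\exp\big((1+o(1))/(2\delta\ln(1/\delta))\big)$ as $\delta\to0$.
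\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} things are expected from an agent that learns throughout its life. It should keep what it has learned, and it should eventually answer new questions as well as they can be answered. Ibias~\cite{ibias25} formalises the failure of the first as catastrophic forgetting and the failure of the second as overfitting. That work argues that both are inherent to methods that optimise weights. It also reports experiments in which a world-modelling method shows neither, and leaves open whether such methods are immune and whether sets of optimisation methods can be.

Its definition of forgetting has an unusual feature. It compares the model with its own earlier answers on the training inputs, and leaves every other input free. Those inputs have probability zero, so a model that stores each of them as an exception never forgets and loses no accuracy. The method tested in~\cite{ibias25} does store each input. Thus, the real question is how much smaller the model can be.

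This paper answers that question for all methods. The answer is a convergence test for a series, with no gap between the lower bound and the construction. For example, VC dimension $n/(\ln n\ln\ln n)$ after $n$ examples is enough to avoid both problems on every task, while $n/(\ln n(\ln\ln n)^2)$ is not. The obstruction appears on a single, unchanging task whose best mapping is a constant. A small model that keeps its answers can only move a finite total distance, and the evidence may arrive after that distance has been spent.

Additionally, this paper measures what a model of the world is worth. Exact knowledge of the input distribution multiplies the effective capacity by a logarithm, and by no more. The same factor is gained if correcting a mistake does not count as forgetting. Finally, when the capacity is a small fraction of the sample size, the price of never forgetting is an exponential factor in data, and the leading constant of the exponent is found.

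Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:def} gives the definitions. Section~\ref{sec:forg} proves that forgetting is forced when the series converge, and Section~\ref{sec:over} avoids overfitting within the same budgets when they diverge. Section~\ref{sec:world} finds the exponential price. Sections~\ref{sec:disc} and~\ref{sec:conc} contain the discussion and conclusions.

\section{Related Work}\label{sec:rel}
Catastrophic forgetting was identified by McCloskey and Cohen~\cite{mc89}. The impossibility claims in~\cite[Theorems~3 and~5]{ibias25} rest on a step in which different weights give different outputs on every input. That step fails for $M_w(i)=w_i$, so those claims are not used here. The results below identify the range in which the two problems really cannot both be avoided.

The strongest general limits known for continual learning concern memory. This line was opened in~\cite{khd20}, whose statements were recently corrected in~\cite{kd26}. Chen, Papadimitriou and Peng~\cite{cpp22} proved that memory must grow linearly with the number of tasks, and Xu~\cite{xu26} obtained nearly tight bounds for updates that protect old regression tasks. These bounds do not constrain a learner that may keep all its data. The bounds in this paper do, because they concern the mapping that the learner outputs. They also differ from results on the need for memorisation~\cite{feldman20,bbfst21}, which rely on rare subpopulations. In our hard tasks the inputs say nothing about the labels.

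A second line counts changes of individual answers. A correct answer that becomes wrong is called a forgetting event~\cite{toneva19} or a negative flip~\cite{yan21}. The closest impossibility results come from fairness. Heidari and Krause~\cite{hk18} and Gupta and Kamble~\cite{gk18} show that learning can fail if similar inputs must receive similar decisions across time. There, a decision binds a whole neighbourhood. Here it binds one point, and the work lies in finding how much else is bound through the capacity. To our knowledge, no capacity threshold was known for this question.

Several ingredients are borrowed. Ghost samples go back to Vapnik and Chervonenkis (see~\cite{dgl96}), and Lemma~\ref{lem:coin} is Le Cam's two-point argument. Ramsey's theorem was used to make a learner depend only on order in~\cite{almm19}, and a version for perfect sets is due to Blass~\cite{blass81}. The link between VC dimension and alternation on homogeneous sequences is standard in model theory~\cite{simon15}. Unusually large empty sets explain the logarithm in $\varepsilon$-net bounds~\cite{kpw92}, and knowledge of the input distribution is known to help in realisable learning~\cite{dss13}. The split in Lemma~\ref{lem:fine}, according to how often a point has been covered, follows an idea of~\cite{brs24}.

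\section{Sequential Methods}\label{sec:def}
Let $I=[0,1]$ be the inputs and $O=\{0,1\}$ the outputs. A \emph{task} is a distribution $D$ on $I\times O$ whose input marginal $\mu$ has no atoms. The examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently from $D$. Hence new inputs almost surely differ from old ones, as required in~\cite{ibias25}.

\begin{definition}
A \emph{method} produces a mapping $M_n:I\to O$ from the first $n$ examples and a random seed, with $M_n(x)$ jointly Borel in $x$, the examples and the seed. It has \emph{capacity} $(V_n)$ if, for every $n$, the class of all mappings that it can produce at step $n$ has VC dimension at most $V_n$.
\end{definition}

Nothing is assumed about how $M_n$ is found. In particular, the method may rehearse all earlier examples.

\begin{definition}
An example $t<n$ suffers a \emph{revision} at step $n$ if $M_n(x_t)\ne M_{n-1}(x_t)$. The revision is a \emph{lapse} if $M_{n-1}(x_t)=y_t$. A method has \emph{revision budget} $(F_n)$ if, on each task considered, almost surely at most $F_n$ revisions occur in the first $n$ steps, for all $n$. A \emph{lapse budget} is defined in the same way.
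\end{definition}

A revision is forgetting in the sense of~\cite[Definition~6]{ibias25}, with the new training set being one example. A lapse is a forgetting event in the sense of~\cite{toneva19}. Now, overfitting is defined in~\cite[Definition~7]{ibias25} as failing to minimise the loss on new inputs. Exact minimisation cannot be expected from a finite sample, so we ask for it in the limit.

\begin{definition}
The \emph{excess error} $\ex(M)$ is $D(M(x)\ne y)$ minus its least value over all mappings. A method is \emph{consistent} on a task, or avoids overfitting, if $\E\ex(M_n)\to0$.
\end{definition}

The excess error is the integral of a pointwise excess with values in $[0,1]$. Thus, if at each point outside a set $S$ the mapping $M$ agrees with $g$ or with $g'$, then
\begin{equation}\label{eq:mix}
\ex(M)\le\ex(g)+\ex(g')+\mu(S).
\end{equation}

Throughout, $V_n$ and $F_n$ are non-decreasing integer sequences with $1\le V_n\le n$ and $F_n\ge0$. We write
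\[
B_n=V_n\ln(en/V_n),\qquad v_k=V_{2^k}/2^k .
\]
The sequence $B_n$ is also non-decreasing. For any non-decreasing $c_n\ge0$, the series $\sum c_n/n^2$ and $\sum c_{2^k}/2^k$ converge or diverge together.

We use three more standard facts. By Sauer's lemma, a class of VC dimension at most $V$ has at most $(e\max\{1,k/V\})^V$ traces on $k$ points. The mappings made of at most $V$ \emph{pieces} (intervals of constancy, possibly single points) have VC dimension at most $V$. Finally, by Jensen's inequality,
\begin{equation}\label{eq:max}
\E e^{Z_i}\le1\ \ (i\le N)\quad\Longrightarrow\quad\E\max_{i\le N}Z_i\le\ln N .
\end{equation}

All our lower bounds use the following tasks.

\begin{definition}
In the \emph{coin task} $(\mu,\gamma)$, the input has law $\mu$, and the label is independent of it and equals $1$ with probability $1/2+\gamma$. We write $\phi(M)=\mu(M=1)$.
\end{definition}

\begin{lemma}\label{lem:coin}
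Let $0<\gamma\le1/4$. If $|\E\phi(M_n)-\E\phi(M_m)|\le s$ on both tasks $(\mu,\pm\gamma)$, then on one of them
\[
\E\ex(M_n)\ge\gamma(1-2s-3\gamma\sqrt m).
\]
\end{lemma}
\begin{proof}
Let $\Delta_n=\E_{\gamma}\phi(M_n)-\E_{-\gamma}\phi(M_n)$. The excess errors on the two tasks are $2\gamma(1-\phi)$ and $2\gamma\phi$, so their expectations have average $\gamma(1-\Delta_n)$. Each coin has relative entropy at most $4\gamma^2$ from a fair one. By Pinsker's inequality, $\Delta_m\le2\gamma\sqrt{2m}\le3\gamma\sqrt m$. Finally, $\Delta_n\le\Delta_m+2s$.
\end{proof}

\section{Catastrophic Forgetting}\label{sec:forg}
Lemma~\ref{lem:coin} says that a consistent method must remain able to move its mapping a long way, however late. Let us start by bounding how fast it can move.

\begin{lemma}\label{lem:speed}
On a coin task with $|\gamma|\le1/4$, a method with capacity $(V_n)$ and lapse budget $(F_n)$ satisfies
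\[
\E\mu(M_m\ne M_n)\le40(B_n+F_n)/m\qquad(m\le n).
\]
\end{lemma}
\begin{proof}
Let $S=\{(x,y):M_m(x)=y\ne M_n(x)\}$. Then $D(S)\ge\mu(M_m\ne M_n)/4$, and at most $F_n$ of the first $m$ examples lie in $S$.

Pair each of these examples with an independent ghost example, and condition on the unordered pairs. By Sauer's lemma, $S$ has at most $e^{4B_n}$ possible traces on these $2m$ examples. If a fixed trace contains $X$ real and $X'$ ghost examples, then $\E(3/2)^{X'}2^{-X}\le1$, since each pair contributes an independent factor of mean $1$ or $3/4$. By~\eqref{eq:max},
\[
m\ln(3/2)\,\E D(S)\le4B_n+F_n\ln2,
\]
which gives the claim.
\end{proof}

\begin{theorem}\label{thm:low1}
Suppose that $\sum(B_n+F_n)/n^2<\infty$, and fix any atomless $\mu$. No method with capacity $(V_n)$ and lapse budget $(F_n)$ is consistent on all coin tasks with marginal $\mu$.
\end{theorem}
\begin{proof}
Put $\kappa_k=(B_{2^k}+F_{2^k})/2^k$. By Lemma~\ref{lem:speed},
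\begin{equation}\label{eq:doubling}
\E\mu(M_{2^{k-1}}\ne M_{2^k})\le80\kappa_k .
\end{equation}
Choose $m=2^K$ with $80\sum_{k>K}\kappa_k\le1/4$, and let $\gamma=1/(12\sqrt m)$. At every later power of two, Lemma~\ref{lem:coin} gives expected excess error at least $\gamma/4$ for one of the two signs. One sign occurs infinitely often.
\end{proof}

The logarithm in $B_n$ reflects the possibility of changing the mapping on unusually large sets that contain no training input. A method that does not know $\mu$ might try to find such sets in many ways, for instance by hashing the digits of the inputs. The next theorem shows that no strategy of this kind works for every $\mu$.

\begin{theorem}\label{thm:low2}
Suppose that $\sum(V_n+F_n)/n^2<\infty$. No method with capacity $(V_n)$ and revision budget $(F_n)$ is consistent on all coin tasks.
\end{theorem}
\begin{proof}
We build a marginal on which the method sees little more than the order of the inputs, except during some harmless windows of time. Only coin tasks with $|\gamma|\le1/4$ are considered. Put
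\[
\Omega_n=V_n+F_n+n^{3/4},\qquad p_n=\frac1n\sum_{t\le n}M_n(x_t).
\]

\emph{Step 1: the windows.} Since $v\ln(e/v)$ increases on $(0,1]$, we have $v_k\ln(e/v_k)\le(v_k+k^{-2})\ln(ek^2)$. Hence the sum of $\kappa_k$ over $6^i<k\le6^{i+1}$ is $O(i\sigma_i)$, where $\sigma_i$ is the sum of $v_k+k^{-2}+F_{2^k}/2^k$ over that range. As $\sum\sigma_i<\infty$, we have $\liminf i\sigma_i=0$. Also, the Vapnik--Chervonenkis inequality gives $\E|\phi(M_n)-p_n|=O(\sqrt{B_n/n})$ uniformly over tasks, and this tends to zero.

Using~\eqref{eq:doubling}, we can therefore choose powers of two $a_j\ge2$, with $b_j:=a_j^6<a_{j+1}$, such that for every marginal
\begin{gather}
\E\mu(M_{a_j}\ne M_{b_j})\le2^{-j},\qquad\sum_{n\ge b_j}\Omega_n/n^2\le2^{-j},\label{eq:win1}\\
\E|\phi(M_n)-p_n|\le2^{-j}\quad\text{for }n\in\{a_j,b_j\}.\label{eq:win2}
\end{gather}
Let $N_j=a_j^3$. Then $N_{j+1}/N_j$ is an integer and is at least $2a_{j+1}$.

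\emph{Step 2: the marginal.} For $x\in I^n$ and $y\in O^n$, let $\pi_{x,y}$ be the law, over the seed, of the answer vector $(M_n(x_t))_{t\le n}$. Colour $x$ with the list of integers $\lceil n2^n\pi_{x,y}(u)\rceil$, for $y,u\in O^n$. For each $n$ this is a finite Borel colouring. For each $y$, tuples of equal colour give laws with equal support and total variation distance at most $1/n$.

A Borel function is continuous when restricted to some comeagre set~\cite[Theorem~8.38]{kechris95}. Given a comeagre subset of each $I^n$, there is a Cantor set whose tuples of distinct points all lie in these subsets~\cite[Theorem~19.1]{kechris95}. Thus there is a Cantor set $C\subset I$ on whose tuples of distinct points all our colourings are locally constant.

A \emph{cell} will be a non-empty set $C\cap(s,t)$ with $s,t\notin C$. We choose $N_j$ cells of level $j$, lying in disjoint intervals of length at most $1/j$, each containing $N_{j+1}/N_j$ cells of level $j+1$. The \emph{$j$-type} of a tuple records the order of its entries and the level-$j$ cell of each. Call a tuple \emph{$j$-separated} if its entries lie in distinct cells of level $j+1$. We require the following property.
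\begin{quote}
(H) The colour of a $j$-separated tuple of length at most $a_{j+1}$ depends only on its $j$-type.
\end{quote}
Choose level $1$ arbitrarily. Given level $j$, we use the product Ramsey theorem~\cite{grs90}: for given $n_c$ and number of colours, a colouring of $\prod_c\binom{S_c}{n_c}$ is constant on $\prod_c\binom{T_c}{n_c}$ for some $T_c\subset S_c$ of any prescribed size, provided the finite sets $S_c$ are large enough. Every cell is infinite, and there are finitely many relevant $j$-types. Applying the theorem once per type gives $N_{j+1}/N_j$ points in each cell on which colours depend only on types. By local constancy, small neighbourhoods of these points can serve as level $j+1$.

Let $\mu$ give mass $1/N_j$ to each cell of level $j$. It has no atoms. Now fix $j$, write $N=N_j$, and let $b_j\le n\le a_{j+1}$. Then $N\le\sqrt n$, and $(x_1,\dots,x_n)$ is $j$-separated except with probability at most $n^2/N_{j+1}\le1/n$.

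\emph{Step 3: the answers alternate rarely.} Let $u$ be the answer vector at step $n$. Sort the inputs, and let $A_n$ count the neighbouring pairs with different answers. Suppose that the tuple is $j$-separated and that $u$ is in the support of $\pi_{x,y}$, the latter being almost sure. Fewer than $N$ neighbouring pairs straddle two cells of level $j$. So we can select $k\ge(A_n-N)/2$ disjoint pairs, each with different answers and inside one such cell.

In each level-$j$ cell, go through the inputs in increasing order. Reserve one point for each unselected input and three points $z^-<z<z^+$ for each selected pair, using successive cells of level $j+1$. There is room, since $N_{j+1}/N\ge2n$. Placing each pair either at $(z^-,z)$ or at $(z,z^+)$ gives $2^k$ separated tuples of the original type. By (H), the method can give the answers $u$ on each of them. The resulting mappings shatter the $k$ middle points, so $k\le V_n$. Therefore
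\begin{equation}\label{eq:alt}
\E A_n\le2V_n+N+1\le2\Omega_n .
\end{equation}

\emph{Step 4: the next input has a typical neighbour.} Let $\tau$ be the $j$-type of $(x_1,\dots,x_n)$. Let $J$ be the index of the nearest earlier input to the left of $x_{n+1}$, with $J=0$ if there is none. We claim that every function $\psi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:neigh}
\Big|\E\psi(\tau,u,J)-\frac1n\sum_{i=1}^n\E\psi(\tau,u,i)\Big|\le6n^{-1/4}.
\end{equation}
Replace $u$ by a fresh draw from $\pi_{x',y}$, where $x'$ is a fixed separated tuple of type $\tau$. By (H), each of the two terms changes by at most $2/n$. Labels are independent of inputs, so the new vector is independent of $J$ given $\tau$.

If $x_i$ lies in a level-$j$ cell containing $n_c$ inputs, exchangeability gives $\Pr(J=i\mid\tau)\ge1/(N(n_c+1))$. The total variation distance of this conditional law from the uniform law on $\{1,\dots,n\}$ is thus at most
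\[
\sum_c n_c\Big(\frac1n-\frac1{N(n_c+1)}\Big)_+\le\frac Nn+\sum_c\Big|\frac{n_c}n-\frac1N\Big| .
\]
Its expectation is at most $N/n+\sqrt{N/n}\le2n^{-1/4}$. This proves~\eqref{eq:neigh}.

\emph{Step 5: the total drift is small.} Let $r_t$ be the number of revisions at step $t$. Let $\iota_t=1$ if $x_t$ has two neighbours with the same answer under $M_{t-1}$ and $M_t(x_t)$ is the opposite answer, and let $\iota_t=0$ otherwise. At every step, $A_t\ge A_{t-1}+2\iota_t-2r_t$. Hence, by~\eqref{eq:alt},
\[
W_n:=\E\sum_{t\le n}(\iota_t+r_t)\le\tfrac12\E A_n+2F_n\le3\Omega_n .
\]
By~\eqref{eq:neigh}, the probability that $x_{n+1}$ does not have two neighbours with equal answers is at most $(\E A_n+1)/n+6n^{-1/4}\le9\Omega_n/n$. When it does have them, $(n+1)p_{n+1}-np_n$ differs from $u_J$ by at most $\iota_{n+1}+r_{n+1}$. Also, setting $u_0=0$, we have $|\E u_J-\E p_n|\le6\Omega_n/n$ by~\eqref{eq:neigh}. Together,
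\[
|\E p_{n+1}-\E p_n|\le\frac{W_{n+1}-W_n+15\Omega_n/n}{n+1}.
\]
Sum over $b_j\le n<a_{j+1}$. Summation by parts, with $\Omega_a/a\le\sum_{n\ge a}\Omega_n/n^2$ for the last term, bounds the total by $18\sum_{n\ge b_j}\Omega_n/n^2$. With~\eqref{eq:win1} and~\eqref{eq:win2},
\[
|\E\phi(M_{a_{j+1}})-\E\phi(M_{a_j})|\le21\cdot2^{-j}.
\]
These bounds add up to less than $1/4$ over $j\ge8$. Take $m=a_8$ and $\gamma=1/(12\sqrt m)$ in Lemma~\ref{lem:coin}. On one of the tasks $(\mu,\pm\gamma)$, the expected excess error is at least $\gamma/4$ infinitely often.
\end{proof}

\section{Overfitting}\label{sec:over}
Now, let us show that overfitting can be avoided whenever the previous theorems do not forbid it. In this section $V_n\to\infty$. Let $\hat g_n$ minimise the training error among the mappings that are constant on each of
\[
k_n=\max\{1,\lfloor\min(V_n/4,\sqrt n)\rfloor\}
\]
equal bins. Since $k_n\to\infty$ and $k_n/n\to0$, we have $\ex(\hat g_n)\to0$ almost surely on every task~\cite[Theorem~9.4]{dgl96}. This rule may forget a great deal, so our methods only use it as a target to be approached slowly.

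\begin{theorem}\label{thm:up1}
If $\sum(V_n+F_n)/n^2=\infty$, there is a deterministic method with capacity $(V_n)$ and revision budget $(F_n)$ such that $\ex(M_n)\to0$ almost surely on every task.
\end{theorem}
\begin{proof}
Let $U_n=\lfloor V_n/4\rfloor$ and $w_n=U_n+F_n-U_{n-1}-F_{n-1}$. Summation by parts gives $\sum w_n/(n+1)=\infty$.

The method outputs $0$ until $V_n\ge4$, and then works in sweeps. A sweep starting after step $s$ has an old target $g$ (initially $0$), a new target $g'=\hat g_s$, and a front $\theta$ that starts at $-1$. The output is $g'(x)$ for $x\le\theta$ and $g(x)$ for $x>\theta$, except on a permanent table of inputs with stored answers.

At step $n$, if at least $w_n$ training inputs lie to the right of the front, it moves to the $w_n$-th of them (and stays if $w_n=0$). Otherwise it moves to $1$, and a new sweep starts with $g'$ as its old target. At most $w_n$ inputs are passed. Up to $U_n-U_{n-1}$ of them enter the table with their answers under $M_{n-1}$. Only the others, at most $F_n-F_{n-1}$, can be revised. The output has at most $2k_n+2U_n\le V_n$ pieces. Thus both budgets are met.

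Let us show that every sweep ends. Let $G_n$ be one plus the number of inputs to the right of the front before it moves at step $n$. This number, and the times of the sweeps, depend only on the relative order of the inputs. The rank of $x_{n+1}$ is uniform and independent of the order of $x_1,\dots,x_n$. So, if the sweep continues, the conditional mean of $G_{n+1}$ given that order is $(G_n-w_n)(n+2)/(n+1)$. Hence
\[
\frac{G_n}{n+1}+\sum_{s<t<n}\frac{w_t}{t+1},
\]
stopped at the last step of the sweep, is a non-negative martingale. It is almost surely bounded, while the sum diverges. So the sweep ends almost surely.

Both targets therefore have excess error tending to zero. The table has measure zero, and~\eqref{eq:mix} completes the proof.
\end{proof}

To gain the logarithm, a method has to change large intervals. If it knows $\mu$, it can look for large empty ones. If it may correct mistakes freely, it can look for long runs of them.

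\begin{theorem}\label{thm:up2}
Suppose that $\sum(B_n+F_n)/n^2=\infty$. In each of the following cases there is a deterministic method with capacity $(V_n)$ such that $\ex(M_n)\to0$ almost surely:
\begin{enumerate}
\item[(a)] on all tasks with a given marginal $\mu$, with revision budget $(F_n)$;
\item[(b)] on all tasks, with lapse budget $(F_n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:up1}, we may assume that $\sum(V_n+F_n)/n^2<\infty$. Then $\sum v_k<\infty$ and $\sum B_{2^k}/2^k=\infty$. Let $w_k$ be the increment of $\lfloor(V_{2^k}-1)/2\rfloor$ from $k-1$ to $k$, and let
\[
\lambda_k=1+\lceil\ln(1/v_k)/12\rceil=O(k).
\]
Since $v_{k-1}\le2v_k$, we have
\[
B_{2^k}-B_{2^{k-1}}\le12\lambda_k(2w_k+1)+V_{2^k}.
\]
Dividing by $2^k$ and summing by parts shows that
\begin{equation}\label{eq:div}
\sum_kw_k\lambda_k/2^k=\infty .
\end{equation}

\emph{The method.} It holds a mapping $M$ and a target $g$, both initially $0$, and acts only at times $n=2^k$ with $k$ large. Write $\lambda=\lambda_k$. Split $I$ into $\lfloor n/(2\lambda)\rfloor$ intervals of equal $\mu$-mass, called cells. Their mass lies between $2\lambda/n$ and $3\lambda/n$. In case (b) the cells are used only in the analysis.

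An interval is \emph{usable} if $M$ and $g$ are constant and different on it and, according to the case:
\begin{enumerate}
\item[(a)] it is a cell with no training input;
\item[(b)] it is the convex hull of $\lambda$ consecutive training inputs, all of whose labels agree with $g$.
\end{enumerate}
If there are $w_k$ disjoint usable intervals, the method picks $w_k$ of them greedily from the left and sets $M=g$ on them. Otherwise it keeps $M$ and \emph{renews} the target, setting $g=\hat g_n$. Each interval adds at most two pieces, so the capacity is respected. There are no revisions in case (a), and no lapses in case (b).

\emph{Renewals occur infinitely often.} In case (a), an action without renewal reduces $\mu(M\ne g)$ by at least $2w_k\lambda/n$. By~\eqref{eq:div}, this cannot continue for ever. In case (b), let $c_0=e^{-26}$, and let $S_k$ count the runs of $\lambda$ consecutive inputs whose hull has mass below $c_0\lambda/n$. Choosing the leftmost input first,
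\[
\E S_k\le n\frac{(c_0\lambda)^{\lambda-1}}{(\lambda-1)!}\le n(e^2c_0)^{\lambda-1}\le nv_k^2 .
\]
So $\sum S_k\lambda_k/2^k<\infty$ almost surely. The reduction is at least $(w_k-S_k)c_0\lambda/n$, and~\eqref{eq:div} applies again.

\emph{The mapping is accurate at a renewal.} Give each cell its more probable label under $D$, and call the resulting mapping $M^*_k$. It is optimal among mappings constant on cells. Step functions approximate an optimal mapping in $L^1(\mu)$, and a fixed step function is non-constant on boundedly many cells. Thus $\ex(M^*_k)\to0$.

For each label, group the cells with that label, from left to right, into \emph{districts} of $s=\lceil v_k^{-1/2}\rceil$ cells. At most two incomplete groups remain. A district has mass $\sigma\le3\lambda s/n\le6\lambda/\sqrt n$. Call a cell \emph{lucky} if it is empty, in case (a), or if it contains exactly $\lambda$ examples and all have its label, in case (b).

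The number of examples in a district is binomial, and is within total variation distance $\sigma$ of a Poisson variable with the same mean~\cite{bh84}. With a Poisson number, the cells are independent and each is lucky with probability at least $e^{-3\lambda}\ge e^{-6}v_k^{1/4}$. So a district has no lucky cell with probability at most
\[
\exp(-e^{-6}v_k^{-1/4})+\sigma=O(v_k+k2^{-k/2}).
\]
This is summable. Hence the total mass of such districts tends to zero almost surely.

Districts with the same label have disjoint hulls, so $M$ and $g$ are both constant on all but at most $4V_n$ districts. Consider the remaining districts that have a lucky cell. One on which $M\ne g=M_k^*$ contains a usable interval, so at a renewal there are fewer than $w_k\le V_n$ of those. On all the others, $M=g$ or $M=M_k^*$. The exceptions just counted, with the incomplete groups, have mass at most
\[
(5V_n+2)\sigma\le42\lambda_k\sqrt{v_k}\to0 .
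\]
By~\eqref{eq:mix}, $\ex(M)\le\ex(g)+o(1)$ at renewals, where $g$ is the outgoing target. This tends to zero. Between renewals, $M$ agrees at each point with the current target or with the mapping at the last renewal, so~\eqref{eq:mix} gives convergence at all times.
\end{proof}

Every lapse is a revision, so the four theorems combine into an exact answer.

\begin{corollary}\label{cor:main}
Let $V_n\to\infty$. Some method with capacity $(V_n)$ and revision budget $(F_n)$ is consistent on all tasks if and only if
\[
\sum_n\frac{V_n+F_n}{n^2}=\infty .
\]
If the marginal is given, or the budget counts only lapses, or both, the necessary and sufficient condition is
\[
\sum_n\frac{V_n\ln(en/V_n)+F_n}{n^2}=\infty .
\]
\end{corollary}

For example, let $F_n=0$ and $V_n\sim n/(\ln n\,(\ln\ln n)^{c})$. The first condition holds exactly for $c\le1$, and the second exactly for $c\le2$. These capacities are $o(n)$, so the gap between training and test error vanishes as well.

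\section{Exploring World-Modelling Methods}\label{sec:world}
Corollary~\ref{cor:main} does not say how long learning takes. To measure this, let us give the method a perfect model of its inputs, by fixing $\mu$ to be uniform, together with a capacity proportional to the number of examples. We ask it only to learn a coin task, where majority voting attains the optimal worst-case excess error $\Theta(n^{-1/2})$.

\begin{definition}
For $0<\delta<1$, let $\mathcal E_\delta(n)$ be the infimum of $\sup_\gamma\E_\gamma\ex(M_n)$ over methods with capacity $(\lceil\delta t\rceil)_{t\ge1}$ and no revisions. Let $\beta=\delta\ln(1/\delta)$.
\end{definition}

\begin{theorem}\label{thm:sharp}
For every $\varepsilon>0$, every sufficiently small $\delta$, and every $n\ge n_0(\varepsilon,\delta)$,
\[
e^{(1/2-\varepsilon)/\beta}\le n\,\mathcal E_\delta(n)^2\le e^{(1/2+\varepsilon)/\beta}.
\]
\end{theorem}

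Thus, to reach a small excess error, the method needs $e^{(1+o(1))/(2\beta)}$ times as many examples as majority voting. The reason is that its mapping can move a distance of about $\beta$ each time the sample grows by a factor $e$, and it must move a distance $1/2$. The two subsections prove the two inequalities, with $O(\varepsilon)$ in place of $\varepsilon$.

\subsection{Lower Bound}
Lemma~\ref{lem:speed} gives the speed only up to a constant. To remove that constant, we use the following lemma. Sets $P_t\subset I$ are \emph{predictable} if $P_t$ is determined by the inputs before $x_t$.

\begin{lemma}\label{lem:pool}
Let $x_1,\dots,x_s$ be independent with law $\mu$, and let $P_1,\dots,P_s$ be predictable. Let $H$ be a set, depending on these inputs, from a fixed class of VC dimension at most $V$.

(i) Suppose that $x_t\in P_t\Leftrightarrow x_t\in H$ for all $t$. For every fixed set $R$ and integer $L\ge1$,
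\begin{multline*}
\E\sum_t\mu\big((P_t\triangle H)\cap R\big)\\
\le(1+1/L)\,V\ln\big(e+e(L+1)s\mu(R)/V\big).
\end{multline*}

(ii) Suppose that $x_t\in P_t\Rightarrow x_t\in H$ for all $t$, and that no point lies in more than $u$ of the sets $P_t$. Let $X=\E|\{t:x_t\in H\}|$. For every $\xi>0$,
\[
\xi\,\E\sum_t\mu(P_t)\le V\ln\Big(e+\frac{7es}V\Big)+e^\xi u\Big(\frac X{6s}+\E\mu(H)\Big).
\]
\end{lemma}
\begin{proof}
Add $Ls$ independent ghost inputs and condition on the unordered pool of $(L+1)s$ points. Each $x_t$ is then uniform among the points not yet drawn.

For (i), fix a trace $A$ of the class on the pool points in $R$. Let $q_t(A)$ be the fraction of undrawn points in $(P_t\triangle A)\cap R$. Let $Z_A=\sum_tq_t(A)$ if every $x_t$ misses its set $(P_t\triangle A)\cap R$, and $Z_A=-\infty$ otherwise. Since $(1-q)e^q\le1$, we have $\E e^{Z_A}\le1$. By~\eqref{eq:max}, Sauer's lemma and concavity,
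\[
\E\sum_tq_t(H)\le V\ln\big(e+e(L+1)s\mu(R)/V\big).
\]
The ghosts are never drawn and are independent of $P_t$ and $H$. So $\E q_t(H)\ge\frac L{L+1}\E\mu((P_t\triangle H)\cap R)$, which proves (i).

For (ii), take $L=6$ and fix a trace $A$ on the whole pool. Let $q_t(A)$ now be the fraction of undrawn points in $P_t\cap A$, so that $\sum_tq_t(A)\le u|A|/(6s)$. The variable
\[
Z_A=\xi\,|\{t:x_t\in P_t\cap A\}|-e^\xi\sum_tq_t(A)
\]
satisfies $\E e^{Z_A}\le1$. Apply~\eqref{eq:max}. For the trace of $H$, the count in $Z_A$ has mean $\E\sum_t\mu(P_t)$, and $|A|$ has mean $X+6s\,\E\mu(H)$.
\end{proof}

\begin{lemma}\label{lem:fine}
For every integer $K\ge2$ there is an integer $q$ with the following property. If $\delta$ is small enough and $m\ge\delta^{-2}$ is a multiple of $q$, then every method with capacity $(\lceil\delta t\rceil)$ and no revisions satisfies, on coin tasks with $|\gamma|\le1/4$,
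\[
\E\mu(M_m\ne M_{Km})\le\beta(\ln K+250).
\]
\end{lemma}
\begin{proof}
Constants in $O(\cdot)$ depend only on $K$, and $o(\cdot)$ refers to $\delta\to0$ with $K$ and $q$ fixed. Lemma~\ref{lem:pool} is always applied conditionally on the seed, all labels and the first $m$ inputs, and its conclusion is then averaged.

For $t>m$, let $P_t$ be the set of points $x$ such that, if $x_t$ were $x$, we would have $M_t(x)\ne M_m(x)$. These sets are predictable. Split the steps $m<t\le Km$ into $T=(K-1)q$ blocks of length $\ell=m/q$. Let $f_i$ be the average of the indicators of $P_t$ over block $i$, and put
\begin{gather*}
H_i=\{M_{m+i\ell}\ne M_m\},\\
h_i=\E\mu(H_i),\qquad\alpha_i=\E\int f_i\,d\mu .
\end{gather*}
As there are no revisions, $x_t\in P_t\Leftrightarrow x_t\in H_i$ throughout the first $i$ blocks. Lemma~\ref{lem:speed} gives $h_T=O(\beta)$. It also gives $h_i\le240\beta$ for $i\le q$, since $B_{2m}\le6\beta m$.

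Apply Lemma~\ref{lem:pool}(i) to the first $i$ blocks, with $R=I$, $V=\lceil\delta(q+i)\ell\rceil$ and $L=\lceil\ln(1/\delta)\rceil$. After division by $\ell$,
\begin{equation}\label{eq:lag}
ih_i-\sum_{k\le i}\alpha_k\le(1+o(1))\beta(q+i)\le\beta(i+2q).
\end{equation}

We next show that $\alpha_k$ can be replaced by $h_k$. That is, the answers given to new inputs cannot run far ahead of the mapping itself. Lemma~\ref{lem:pool}(ii), with $H=H_T$, $u=s=T\ell$ and $\xi=1$, shows that $X=\ell\sum_i\alpha_i$ satisfies $X\le O(\beta m)+eX/6$. Hence $X=O(\beta m)$.

Let $R_i=\{f_1+\dots+f_{i-1}\ge1\}$. This set is known when block $i$ starts, and $\ell\,\E\mu(R_i)\le X$. Apply Lemma~\ref{lem:pool}(i) to block $i$, conditionally on its past, with $R=R_i$, $L=1$ and $V=\lceil\delta Km\rceil$. By concavity,
\[
\E\int_{R_i}|f_i-\mathbf 1_{H_i}|\,d\mu=O\big(q\delta\ln\ln(1/\delta)\big)=o(\beta).
\]
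Now remove $R_i$ from each $P_t$ in block $i$. The resulting sets are predictable, and no point lies in more than $2\ell$ of them over all blocks. Lemma~\ref{lem:pool}(ii), with $H=H_T$ and $\xi=\ln q$, gives
\[
\sum_i\E\int_{I\setminus R_i}f_i\,d\mu=O(\beta q/\ln q).
\]
The difference $\alpha_i-h_i$ is at most the sum of the two expected integrals for block $i$. Choosing $q$ large and then $\delta$ small, we get $\sum_i(\alpha_i-h_i)_+\le\beta q$.

Write $\bar h_i=(h_1+\dots+h_i)/i$. Then~\eqref{eq:lag} yields $h_i-\bar h_i\le\beta(1+3q/i)$. Since $\bar h_i-\bar h_{i-1}=(h_i-\bar h_i)/(i-1)$, summing over $q<i\le T$ gives $\bar h_T\le\bar h_q+\beta(\ln K+4)$. Finally, $\bar h_q\le240\beta$ and $h_T\le\bar h_T+4\beta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Assume $\varepsilon<1/4$. Choose $K$ with $\ln K\ge(1-\varepsilon)(\ln K+250)$, and let
\[
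i=\Big\lfloor\frac{1/2-2\varepsilon}{\beta(\ln K+250)}\Big\rfloor .
\]
For large $n$, let $m$ be the largest multiple of $q$ with $K^im\le n$. Use Lemma~\ref{lem:fine} $i$ times, and then Lemma~\ref{lem:speed} from $K^im$ to $n\le2K^im$. For small $\delta$,
\[
\E\mu(M_m\ne M_n)\le1/2-2\varepsilon+240\beta\le1/2-\varepsilon .
\]
Lemma~\ref{lem:coin}, with $\gamma=\varepsilon/(3\sqrt m)$, gives $\mathcal E_\delta(n)\ge\varepsilon^2/(3\sqrt m)$. So $n\mathcal E_\delta(n)^2\ge\varepsilon^4K^i/9\ge e^{(1/2-O(\varepsilon))/\beta}$.
\end{proof}

\subsection{Matching Construction}
An interval with free endpoints costs two units of VC dimension, which would double the exponent. The construction instead uses cells of nested grids that are fixed in advance, and pays only one unit per cell.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Assume $\varepsilon<1/4$. Choose an integer $q$ with $q(1-2^{-1/q})>(1-\varepsilon)\ln2$. For small $\delta$, put
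\[
\lambda=(1-\varepsilon)\ln(1/\delta),\quad L=\lceil2\log_2(1/\delta)\rceil,\quad Q=qL .
\]
Let $m$ be large in terms of these parameters. Up to step $m$, output the indicator of $[1/2,1]$. This disagrees with the majority of the first $m$ labels on one half of $I$. The method will \emph{switch} its answer on that half, avoiding training inputs. We condition on the labels, which are independent of the inputs. For the capacity, it suffices to bound the VC dimension of the possible switched sets within one half, since a set that they shatter must lie in one half.

\emph{First phase.} Split the half into $Q$ equal regions. At time $t_i=\lfloor2^{i/q}m\rfloor$, for $i\ge1$, visit region $i\bmod Q$. Use a grid of equal cells of length $(1+o(1))\lambda/t_i$, as $m\to\infty$. On later visits to a region, obtain the grid by cutting each previous cell into $2^L$ parts. Switch
\[
w_i=\lfloor(1-\varepsilon)\delta(t_i-t_{i-1})\rfloor
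\]
unswitched cells that contain no training input, if there are that many.

At time $t$, call a cell \emph{new} if it belongs to the latest grid of its region, and \emph{old} if it belongs to the grid before. There are at most $\delta^2t$ old cells. The switched set is a union of old cells and at most $(1-\varepsilon)\delta t$ new ones. A shattered set has at most one point in each new cell. Delete one of its points from each old cell that it meets. The remaining points can then be selected only by new cells. Hence the set has size at most $(1-\varepsilon)\delta t+\delta^2t\le\delta t$.

Suppose that a fraction at least $\lambda^{-2}$ of the region visited at $t_i$ is unswitched. That part is determined by the inputs up to the previous visit, if any, and there are at most $\delta^2t_i$ of them. Given those inputs, the expected number of unswitched cells that avoid all later inputs is at least
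\[
\frac{e^{-\lambda}t_i}{4Q\lambda^3}\ge4\delta t_i .
\]
Emptiness of distinct cells is negatively correlated. By Chebyshev's inequality, at least $2\delta t_i$ such cells exist, except with probability at most $1/(\delta t_i)$. The earlier inputs spoil at most $\delta^2t_i$ of them. So the visit succeeds, and switches mass at least $\rho=(1-\varepsilon)^3\beta(\ln2)/q$.

End the phase after $\lceil1/(2Q\rho)\rceil$ visits to each region. This happens at a time
\[
t_*\le m\,2^L\exp\big(1/(2(1-\varepsilon)^3\beta)\big).
\]
Except with probability $O_{\varepsilon,\delta}(1/m)$, the unswitched mass is now at most $\lambda^{-2}/2$. If it is larger, make no further changes.

\emph{Second phase.} Cut the half into $k=\lceil20/(\delta\lambda^2)\rceil$ consecutive intervals, each with unswitched mass at most $\delta/40$. At time $s_i=2^i\lceil8/\delta\rceil t_*$, for $1\le i\le k$, switch the unswitched part of the $i$-th interval, except for its training inputs. If more than $\delta s_i/20$ of those inputs arrived after $t_*$, stop instead. By Chebyshev's inequality, stopping has total probability $O_{\varepsilon,\delta}(1/m)$.

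At time $s_i$, the switched set is an interval with at most $t_*+\delta s_i/10$ points removed, together with at most $t_*$ cells. It is a union of at most $\delta s_i/2$ intervals, and such unions have VC dimension at most $\delta s_i$.

Since $L+k+\ln(1/\delta)=o(1/\beta)$ as $\delta\to0$, both phases end by time $\Lambda m$, with $\Lambda=e^{(1/2+O(\varepsilon))/\beta}$. The mapping is then left unchanged. Unless a failure occurred, it equals the majority label almost everywhere. Take $m=\lfloor n/\Lambda\rfloor$. By Hoeffding's inequality, for large $n$ and all $\gamma$,
\[
\E\ex(M_n)\le2|\gamma|e^{-2m\gamma^2}+O_{\varepsilon,\delta}(1/m)\le m^{-1/2}.
\]
So $n\mathcal E_\delta(n)^2\le2\Lambda$.
\end{proof}

\section{Discussion}\label{sec:disc}
Three matters deserve comment: the role of weights, the alternatives proposed in~\cite{ibias25}, and the limits of the model.

First, weights do not decide whether the two problems can be avoided. Our constructions output step functions, which are weighted mappings, and their targets come from minimising a loss. On the other hand, the series tests depend only on large $n$, so the lower bounds cover every fixed architecture of finite VC dimension, however it is trained. If it is consistent on coin tasks, it cannot guarantee even $O(n/\ln^2n)$ lapses. This happens although the task never changes.

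Secondly, the theorems concern the overall mapping from inputs to outputs. They therefore apply to sets of interconnected modules and to hierarchies of representations. Unsupervised Cognition keeps a copy of each input, and its authors identify memory as its main limitation~\cite{uc24}. Our results do not say whether that algorithm avoids both problems. They do show that no classifier obtained by pruning it to capacity $O(n/\ln^2n)$ can.

Finally, the budgets are fixed in advance and must hold across tasks, and the hard bias $\gamma$ depends on the method. Label noise is essential to the lower bounds, and the mappings must always give an answer. Theorems~\ref{thm:low2} and~\ref{thm:sharp} use the fact that a mapping is produced after each example, whereas the proof of Theorem~\ref{thm:low1} only inspects powers of two. The constructions use rehearsal, so they save capacity but not storage. The choice $I=[0,1]$ is not a restriction in Corollary~\ref{cor:main}, since a Borel isomorphism with $\mathbb R^d$ preserves all the notions involved.

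\section{Conclusions}\label{sec:conc}
This paper has found how far the incompatibility between remembering and generalising extends. It holds for every method when a series in the capacity and the forgetting budget converges, and it fails as soon as that series diverges and the capacity is unbounded. A perfect model of the inputs changes the series by one logarithm. Even with such a model and a small linear capacity, keeping every answer has an exponential price in data, whose exponent has been determined to first order.

As future work, it remains to find the sharp constant in Theorem~\ref{thm:sharp} when only lapses are forbidden, and the exact criterion for an unknown marginal when examples arrive in growing batches.

\begin{thebibliography}{99}
\bibitem{almm19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
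\bibitem{bh84} A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95, 1984.
\bibitem{blass81} A.~Blass. A partition theorem for perfect sets. \emph{Proc. Amer. Math. Soc.}, 82, 1981.
\bibitem{brs24} A.~Block, A.~Rakhlin, and A.~Shetty. On the performance of empirical risk minimization with smoothed data. In \emph{COLT}, 2024.
\bibitem{bbfst21} G.~Brown, M.~Bun, V.~Feldman, A.~Smith, and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? In \emph{STOC}, 2021.
\bibitem{cpp22} X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for continual learning. In \emph{FOCS}, 2022.
\bibitem{dss13} M.~Darnst\"adt, H.~U. Simon, and B.~Sz\"or\'enyi. Unlabeled data does provably help. In \emph{STACS}, 2013.
\bibitem{dgl96} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
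\bibitem{feldman20} V.~Feldman. Does learning require memorization? A short tale about a long tail. In \emph{STOC}, 2020.
\bibitem{grs90} R.~L. Graham, B.~L. Rothschild, and J.~H. Spencer. \emph{Ramsey Theory}. Wiley, 2nd edition, 1990.
\bibitem{gk18} S.~Gupta and V.~Kamble. Individual fairness in hindsight. arXiv:1812.04069.
\bibitem{hk18} H.~Heidari and A.~Krause. Preventing disparate treatment in sequential decision making. In \emph{IJCAI}, 2018.
\bibitem{ibias25} A.~Ibias. Optimisation is not what you need. arXiv preprint, July 2025.
\bibitem{uc24} A.~Ibias, H.~Antona, G.~Ramirez-Miranda, E.~Guinovart, and E.~Alarcon. Unsupervised Cognition. arXiv:2409.18624.
\bibitem{kechris95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{kd26} J.~Knoblauch and T.~Diethe. Optimal continual learning, revisited. arXiv:2612.28835.
\bibitem{khd20} J.~Knoblauch, H.~Husain, and T.~Diethe. Optimal continual learning has perfect memory and is NP-hard. In \emph{ICML}, 2020.
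\bibitem{kpw92} J.~Koml\'os, J.~Pach, and G.~Woeginger. Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.}, 7, 1992.
\bibitem{mc89} M.~McCloskey and N.~J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. \emph{Psychology of Learning and Motivation}, 24, 1989.
\bibitem{simon15} P.~Simon. \emph{A Guide to NIP Theories}. Cambridge University Press, 2015.
\bibitem{toneva19} M.~Toneva et al. An empirical study of example forgetting during deep neural network learning. In \emph{ICLR}, 2019.
\bibitem{xu26} P.~Xu. Information required to preserve past learning. arXiv:2612.50215.
\bibitem{yan21} S.~Yan et al. Positive-congruent training: Towards regression-free model updates. In \emph{CVPR}, 2021.
\end{thebibliography}

\end{document}
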